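\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Sat}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathrm{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title[Saturated designs on unions of intervals]{Saturated D-optimal designs on unions of intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal design, Saturated design, Rational function regression, Fekete points, Harmonic measure}

\begin{document}

\begin{abstract}
We consider D-optimal approximate designs for polynomial and rational regression with $m$ parameters and a rational weight function, when the design space consists of $k\geq2$ disjoint intervals. On one interval, ordinary polynomial regression needs exactly $m$ support points; on $k$ intervals, a bound of Papp allows up to $m+k-1$. We ask when $m$ points are enough. Up to a margin that vanishes as $m$ grows, this happens exactly when an explicit translate of a fixed convex body contains a lattice point. For polynomial regression on almost every design space, the degrees with a saturated optimal design therefore have a density. It lies strictly between $0$ and $1$, does not depend on the weight function, and is a M\"obius invariant of the design space. For two intervals we express it by elliptic integrals, and in the homoscedastic case we obtain the number of support points in each interval by a rounding rule. Finally, on every design space and for all large $m$, each support size from $m$ to $m+k-1$ occurs for some rational model.
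\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the number of support points of a D-optimal design when the design space has gaps. We work with the linear model
\begin{equation}\label{eq:model}
y(t)=\sum_{i=1}^m\theta_if_i(t)+\varepsilon(t),\qquad f_i(t)=\frac{t^{i-1}}{d(t)},\qquad t\in\I,
\end{equation}
on the design space
\[
\I=I_1\cup\dots\cup I_k,\qquad I_j=[a_j,b_j],\qquad a_1<b_1<\dots<a_k<b_k,\qquad k\geq2 .
\]
Here $d$ is a monic real polynomial of degree at most $m$ with no zeros in $\I$. The errors are uncorrelated with variance $1/\omega(t)$, where the weight function $\omega$ is rational, and finite and positive on $\I$. The choice $d=1$ gives polynomial regression, and $d=\prod_{i=1}^m(t-z_i)$ with distinct real $z_i$ is equivalent to regression on the functions $(t-z_i)^{-1}$.

A design is a finitely supported probability measure $\xi$ on $\I$. It is \emph{D-optimal} if it maximizes the determinant of $M(\xi)=\int ff^\T\omega\,d\xi$, where $f=(f_1,\dots,f_m)^\T$. Such a design has at least $m$ support points, and is \emph{saturated} if it has exactly $m$.

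Our main result is a criterion for saturation when $m$ is large. It involves a convex body $\Sat$ of dimension $k-1$, which depends only on $\I$, and a vector $x\in\real^k$ computed from the model. Apart from borderline cases, the D-optimal design is saturated if and only if $x+\Sat$ contains an integer vector, and this vector then lists the numbers of support points in the intervals. For instance, for polynomial regression on almost every pair of intervals, the degrees with a saturated D-optimal design have density
\begin{equation}\label{eq:gamma}
\gamma=\frac{K'}{\pi K}\log\frac{1+\sqrt\alpha}{1-\sqrt\alpha},
\qquad\text{where}\qquad
\Big(\frac{1-\alpha}{1+\alpha}\Big)^2=\frac{(b_1-a_1)(b_2-a_2)}{(a_2-a_1)(b_2-b_1)}.
\end{equation}
Here $0<\alpha<1$, and $K$ and $K'$ are the complete elliptic integrals of the first kind with moduli $\alpha$ and $\sqrt{1-\alpha^2}$.

On a single interval the question is classical. De la Garza \cite{dlG} showed that $m$ points suffice for homoscedastic polynomial regression, and Guest \cite{Guest} and Hoel \cite{Hoel} found the optimal design. Its optimality amounts to Fej\'er's theorem \cite{Fejer} that the squares of the Lagrange polynomials at the Fekete points of an interval have sum at most one. Yang \cite{Yang} and Dette and Melas \cite{DM} extended de la Garza's result to many other models on an interval. Weight functions for which a differential equation gives the design explicitly are studied in \cite{DT}.

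Less is known on other sets. Imhof and Studden \cite{IS} found E-optimal designs for some rational models on two intervals. Bloom, Bos, Levenberg and Waldron \cite{BBLW} proved in great generality that D-optimal polynomial designs converge weakly to the equilibrium measure, but this limit does not detect a bounded number of additional points. A saturated polynomial design is D-optimal precisely when it has equal weights and satisfies Fej\'er's inequality \cite{Bos}, and for general sets this is regarded as exceptional \cite[Section 2.2]{HL}.

The closest work is that of Papp \cite{Papp}, who treats rational models on arbitrary finite unions of intervals. He computes, by semidefinite programming, a polynomial that vanishes on the support of the optimal design, and bounds the size of the support by counting its zeros. For homoscedastic polynomial regression the bound is $m+k-1$. To our knowledge it has not been asked which of the sizes $m,\dots,m+k-1$ occur, or for which $m$.

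Several of our tools are borrowed. We use a form of Fej\'er's interpolation identity, the differential equation of Stieltjes for points in electrostatic equilibrium \cite[Sections 6.7--6.8]{Szego}, and the Liouville--Green method near a simple pole \cite[Chapter 12]{Olver}. Mart\'inez-Finkelshtein and Rakhmanov \cite{MFR} applied the Liouville--Green method to Heine--Stieltjes polynomials. That extremal problems on disconnected sets oscillate with the multiples of the harmonic measures is a discovery of Akhiezer and Widom; see \cite{Widom}. The new step is to show that the optimality certificate of a saturated design reduces asymptotically to $k$ positive numbers, one for each interval, whose logarithms are determined by a linear system.

Section \ref{sec:body} defines $\Sat$ and $x$. The criterion and the density theorem are in Section \ref{sec:main}, followed by examples in Section \ref{sec:examples}. Section \ref{sec:more} treats designs that are not saturated. The criterion is proved in the Appendix.

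\paragraph{Notation}
We write $R(t)=\prod_j(t-a_j)(t-b_j)$, $\Omega=(\mathbb{C}\cup\{\infty\})\setminus\I$, and $H=\{v\in\real^k:\sum_jv_j=0\}$. The \emph{poles} $z_1,\dots,z_m\in\Omega$ of the model are the zeros of $d$, with multiplicity, followed by $m-\deg d$ copies of $\infty$. The vector $\nu(\xi)\in\Z^k$ counts the support points of $\xi$ in $I_1,\dots,I_k$.

\section{Harmonic measures and the saturation body}\label{sec:body}

We need some standard potential theory; see \cite[Chapters I--II]{ST} and \cite{Widom}. Let $g(\zeta,z)$ be the Green function of $\Omega$, which is positive for $\zeta\in\Omega$ and zero for $\zeta\in\I$. The harmonic measure on $\I$ seen from $z\in\Omega$ has a density $\rho(z,t)$, and $\rho(z,t)|R(t)|^{1/2}$ extends to a positive continuous function on $\Omega\times\I$. With a constant $c(z)$ we have the balayage formula
\begin{equation}\label{eq:balayage}
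\int_\I\log|\zeta-t|\,\rho(z,t)\,dt=\log|\zeta-z|+g(\zeta,z)+c(z),
\end{equation}
where the term $\log|\zeta-z|$ is omitted if $z=\infty$.

The function $\eta_j(z)=\int_{I_j}\rho(z,t)\,dt$ is harmonic in $\Omega$, and extends continuously to $\I$ as the indicator of $I_j$. There is a signed measure $\sigma_j$ on $\I$, of total mass zero, such that
\begin{equation}\label{eq:sigma}
\int\log|z-t|\,d\sigma_j(t)=\eta_j(z)-\eta_j(\infty),\qquad z\in\mathbb{C}.
\end{equation}
For a real polynomial $p_j$ of degree at most $k-2$ we have $\eta_j'=p_j/\sqrt R$ on $\real\setminus\I$, with the branch of $\sqrt R$ that is analytic off $\I$. On each interval of $\I$ the density of $\sigma_j$ is $\pm p_j/(\pi|R|^{1/2})$. The \emph{capacitance matrix}
\begin{equation}\label{eq:C}
C_{jl}=-\sigma_j(I_l)=\frac1{2\pi}\int_\Omega\nabla\eta_j\cdot\nabla\eta_l
\end{equation}
is symmetric and positive semidefinite. Its kernel consists of the constant vectors, so its range is $H$.

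\begin{definition}
Let $\rho_d(t)=\sum_{i=1}^m\rho(z_i,t)$. The \emph{quota vector} $x\in\real^k$ of model \eqref{eq:model} is given by
\begin{equation}\label{eq:x}
x_j=\sum_{i=1}^m\eta_j(z_i)-\frac12\int\log(\omega\rho_d)\,d\sigma_j .
\end{equation}
\end{definition}

Since $\sum_j\eta_j=1$ and $\sum_j\sigma_j=0$, the quotas add up to $m$. A constant factor in $\omega\rho_d$ does not affect them.

\begin{example}[Polynomial regression]
The equilibrium density is $\rho(\infty,t)=\pi^{-1}|R(t)|^{-1/2}\prod_{l=1}^{k-1}|t-c_l|$, where $c_l$ is the critical point of $g(\cdot,\infty)$ in $(b_l,a_{l+1})$. For $d=1$, formula \eqref{eq:sigma} therefore gives
\begin{equation}\label{eq:xpoly}
x_j=\Big(m-\frac12\Big)\eta_j(\infty)+\frac12-\frac12\sum_{l=1}^{k-1}\eta_j(c_l)-\frac12\int\log\omega\,d\sigma_j .
\end{equation}
\end{example}

Next, put $h_j(t)=(t-a_j)^{-1}+(b_j-t)^{-1}$. This function is positive inside $I_j$ and negative outside. For $v\in\real^k$ let
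\begin{equation}\label{eq:Psi}
\Psi(v)=\max_{1\leq j\leq k}\;\max_{t\in I_j}\;\sum_{l\neq j}e^{2(v_l-v_j)}\frac{|h_l(t)|}{h_j(t)},
\end{equation}
where the quotients are zero at the endpoints of $I_j$.

\begin{definition}
The \emph{saturation body} of $\I$ is $\Sat=\{Cv:\Psi(v)\leq1\}\subset H$. Its volume $\gamma(\I)$ is the Lebesgue measure of its projection to the first $k-1$ coordinates.
\end{definition}

The condition $\Psi(v)\leq1$ says that the polynomial $-R\sum_je^{2v_j}h_j$ is nonnegative on $\I$. This is a constraint of the kind used in \cite{Papp}, but its degree is $2k-2$ whatever the number of parameters.

\begin{lemma}\label{lem:body}
The function $\Psi$ is convex and $\Psi(0)<1$. The set $\Sat$ is compact and strictly convex, and contains a neighborhood of $0$ in $H$. Up to the order of the coordinates, it is unchanged by real M\"obius transformations with pole outside $\I$.
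\end{lemma}

\begin{proof}
Convexity of $\Psi$ is clear. For $t$ inside $I_j$ and $l\neq j$,
\[
h_j(t)=\int_{\real\setminus I_j}\frac{ds}{(t-s)^2},\qquad |h_l(t)|=\int_{I_l}\frac{ds}{(t-s)^2},
\]
so $\Psi(0)<1$. The inequality $\Psi(v)\leq1$ bounds all differences $v_l-v_j$, so $\Sat$ is compact.

Suppose that $\Psi(v),\Psi(v')\leq1$ and $\Psi((v+v')/2)=1$. The last maximum is attained at a point inside some $I_j$, where all quotients in \eqref{eq:Psi} are positive. Strict convexity of the exponential gives $v_l-v_j=v'_l-v'_j$ for all $l$, so $Cv=Cv'$. Hence $\Sat$ is strictly convex.

Finally, the forms $h_j(t)\,dt=d\log|(t-a_j)/(t-b_j)|$ are M\"obius invariant up to sign, and the Dirichlet integrals \eqref{eq:C} are conformally invariant.
\end{proof}

\begin{example}[Two intervals]\label{ex:two}
Let $k=2$. By Lemma \ref{lem:body} we may compute $\Sat$ for $\I=[-1,-\alpha]\cup[\alpha,1]$, with $\alpha$ as in \eqref{eq:gamma}. We have $\int_{-\alpha}^\alpha|R|^{-1/2}=2K$ and $\int_\alpha^1|R|^{-1/2}=K'$. Thus $|p_1|=1/(2K)$ and $C_{11}=K'/(2\pi K)$. On $I_2$,
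\[
\frac{|h_1(t)|}{h_2(t)}=\frac{1+\alpha-(t+\alpha/t)}{1+\alpha+(t+\alpha/t)} .
\]
The maximum is attained at $t=\sqrt\alpha$ and equals $\ell^2$, where $\ell=(1-\sqrt\alpha)/(1+\sqrt\alpha)$. By symmetry $\Psi(v)=\ell^2e^{2|v_1-v_2|}$, and so
\[
\Sat=\{(\delta,-\delta):|\delta|\leq\gamma/2\},
\]
with $\gamma=\gamma(\I)$ given by \eqref{eq:gamma}.

To see that $\gamma<1$, let $q=e^{-\pi K/K'}$, so that $\gamma=\log\ell/\log q$. Jacobi's formula $\sqrt\alpha=\sum_{n\in\Z}(-1)^nq^{n^2}\big/\sum_{n\in\Z}q^{n^2}$ \cite[Chapters 21--22]{WW} gives
\[
\ell=\sum_{n\text{ odd}}q^{n^2}\Big/\sum_{n\text{ even}}q^{n^2}.
\]
The inequality $q^{(n-1)^2}+q^{(n+1)^2}\geq2q\cdot q^{n^2}$ is strict for $n\neq0$. Summing it over even $n$ yields $\ell>q$, that is, $\gamma<1$.
\end{example}

\section{Optimal designs and lattice points}\label{sec:main}

We first recall the equivalence theorem of Kiefer and Wolfowitz \cite{KW}. A design $\xi$ with nonsingular $M(\xi)$ is D-optimal if and only if
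\begin{equation}\label{eq:KW}
\omega(t)f(t)^\T M(\xi)^{-1}f(t)\leq m\qquad\text{for all }t\in\I .
\end{equation}
All probability measures that maximize $\det M$ have the same information matrix, and are supported where equality holds in \eqref{eq:KW}.

For an $m$-point set $T=\{t_1,\dots,t_m\}\subset\I$ let
\[
\Delta(T)=\prod_{i\neq l}|t_i-t_l|\,\prod_i\frac{\omega(t_i)}{d(t_i)^2}.
\]
The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\det M(\xi)=\sum_{T\subseteq\operatorname{supp}\xi,\ |T|=m}\Delta(T)\prod_{t\in T}\xi(\{t\}).
\end{equation}
Hence a saturated D-optimal design is uniform on a maximizer of $\Delta$, that is, on a weighted Fekete set. Our main theorem decides when such a design satisfies \eqref{eq:KW}.

\begin{theorem}\label{thm:main}
Fix $\I$, $\omega$, a compact set $F\subset\Omega$, and $\epsilon\in(0,1)$. There is an $m_0$ such that the following holds for every model \eqref{eq:model} with $m\geq m_0$ and all poles in $F$.
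\begin{enumerate}
\item[(a)] If $\nu\in\Z^k$ and $\nu-x\in(1-\epsilon)\Sat$, then the D-optimal design $\xi$ is unique and saturated, $\nu(\xi)=\nu$, and its support contains all $2k$ endpoints.
\item[(b)] If $\xi$ is a saturated D-optimal design, then $\nu(\xi)-x\in(1+\epsilon)\Sat$.
\end{enumerate}
\end{theorem}

For $d=\omega=1$ this also determines when the Fekete points of $\I$ satisfy Fej\'er's inequality. The proof is in the Appendix; we turn to the consequences first.

\subsection{The frequency of saturated designs}

\begin{lemma}\label{lem:packing}
The translates of $\Sat$ by the lattice $\Z^k\cap H$ have disjoint interiors in $H$, and $0<\gamma(\I)<1$.
\end{lemma}

\begin{proof}
If two interiors meet, there are a nonzero $n\in\Z^k\cap H$, an $\epsilon\in(0,1)$, and a nonempty open set $O\subset H$ such that $O$ and $O+n$ lie in $(1-\epsilon)\Sat$. Take $d=\omega=1$, and choose a sequence of values of $m$ and integer vectors $\nu$ with sum $m$ along which $\nu-x$ converges.

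Now replace $\omega$ by a polynomial that is uniformly close to $e^{2w_j}$ on each $I_j$. This adds to $x$ a vector that is independent of $m$ and as close to $Cw$ as we wish. Since $C$ has range $H$, we can move the limit of $\nu-x$ into $O$. For large $m$ in the sequence, Theorem \ref{thm:main}(a) then gives both $\nu(\xi)=\nu$ and $\nu(\xi)=\nu+n$ for the unique optimal design. This is a contradiction.

It follows that $0<\gamma(\I)\leq1$. If $\gamma(\I)=1$, the complement of the union of the translates is open and has measure zero, so it is empty. The boundary of $\Sat$ is then covered by finitely many other translates, and by strict convexity each of them meets $\Sat$ in at most one point. This is impossible for $k\geq3$. The case $k=2$ is Example \ref{ex:two}.
\end{proof}

\begin{theorem}\label{thm:density}
Suppose that $\eta_1(\infty),\dots,\eta_k(\infty)$ are linearly independent over $\mathbb{Q}$. For every weight function $\omega$, the set of $m$ for which polynomial regression on $\I$ has a saturated D-optimal design has natural density $\gamma(\I)\in(0,1)$.
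\end{theorem}

\begin{proof}
By \eqref{eq:xpoly} and Weyl's theorem, $(x_1,\dots,x_{k-1})$ is equidistributed modulo $\Z^{k-1}$ as $m$ varies. Also, $\sum_jx_j$ is an integer. By Lemma \ref{lem:packing}, the $m$ for which $x+(1-\epsilon)\Sat$ contains an integer vector have density $(1-\epsilon)^{k-1}\gamma(\I)$. For $x+(1+\epsilon)\Sat$ the density is at most $(1+\epsilon)^{k-1}\gamma(\I)$. Apply Theorem \ref{thm:main} with $F=\{\infty\}$ and let $\epsilon\to0$.
\end{proof}

The map from the endpoints to $(\eta_1(\infty),\dots,\eta_{k-1}(\infty))$ is a submersion \cite[Section 2]{Totik}. So the hypothesis holds for Lebesgue-almost every choice of the endpoints.

\section{Examples}\label{sec:examples}

The first two examples concern two intervals, and the third a model with a growing number of finite poles.

\begin{example}[The width of the gap]
Formula \eqref{eq:gamma} gives the following values.
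\[
\begin{array}{c|ccccc}
\alpha&0.01&0.1&0.25&0.5&0.9\\\hline
\gamma&0.244&0.489&0.614&0.718&0.840
\end{array}
\]
We have $\gamma\to1$ as $\alpha\to1$, and $\gamma\sim4\pi^{-2}\sqrt\alpha\log(4/\alpha)\to0$ as $\alpha\to0$. Thus two distant intervals have saturated designs for most degrees. Removing a very short piece, in general position, from the middle of an interval destroys saturation for most degrees.
\end{example}

\begin{example}[Rational harmonic measures]
Let $\I=[-1,-\alpha]\cup[\alpha,1]$ and $d=1$. If $\omega=1$, then $x=(m/2,m/2)$. For large $m$ the design is saturated exactly when $m$ is even, as symmetry would suggest.

Now choose $z>1$ with $\eta_1(z)=1/4$, which is possible because $\eta_1(1)=0$ and $\eta_1(\infty)=1/2$. Let $\omega(t)=(t-z)^{-2}$. By \eqref{eq:sigma}, $x_1=m/2-1/4$, whose distance from $\Z$ is always $1/4$. For $\alpha=0.25$ the design is therefore saturated for every large $m$, and for $\alpha=0.01$ it is saturated for no large $m$. So Theorem \ref{thm:density} needs an arithmetic hypothesis.
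\end{example}

\begin{example}[Random poles]
Let the regression functions be $(t-z_i)^{-1}$, where the $z_i$ are independent and have a common density on a compact interval $F\subset\real\setminus\I$. For nonzero $n\in\Z^{k-1}$ the function $\sum_{j<k}n_j\eta_j$ is analytic and nonconstant on $F$. Hence the expectation of $\exp(2\pi\mathrm{i}\sum_jn_j\eta_j(z_1))$ has modulus less than one. The first term of \eqref{eq:x}, for $j<k$, is thus asymptotically uniform modulo $\Z^{k-1}$, and the second term converges almost surely to a constant. As in Theorem \ref{thm:density}, the probability that there is a saturated D-optimal design tends to $\gamma(\I)$. This holds for every $\I$.
\end{example}

Theorem \ref{thm:main} also applies to locally D-optimal designs for the nonlinear model $\sum_i\theta_i/(t-z_i)$ with unknown distinct $z_i$ and nonzero $\theta_i$. Its linearization is equivalent to \eqref{eq:model} with $d=\prod_i(t-z_i)^2$.

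\section{Designs with additional support points}\label{sec:more}

In this section $\omega=1$, $m\geq2$, $\deg d\leq m-1$, and all zeros of $d$ are real. The bound in the next lemma, and the counting argument for it, are from \cite[Section 5]{Papp}.

\begin{lemma}\label{lem:lsc}
The D-optimal design $\xi$ is unique and has at most $m+k-1$ support points. Each $\nu_j(\xi)$ is a lower semicontinuous function of the poles $z_1,\dots,z_{m-1}\in(\real\cup\{\infty\})\setminus\I$.
\end{lemma}

\begin{proof}
Let $M$ be the optimal information matrix. The polynomial $P=d^2(m-f^\T M^{-1}f)$ has degree at most $2m-2$, is nonnegative on $\I$, and vanishes on the support of every optimal measure. It is negative at any zero of $d$, and for large $t$ if $d=1$, so $P\neq0$. Its zeros inside $\I$ are multiple, so it has at most $m+k-1$ zeros in $\I$.

The matrix $M$ determines $\int t^id^{-2}\,d\xi$ for $0\leq i\leq2m-2$, and hence the masses at the at most $2m-2$ zeros of $P$. This proves uniqueness. Rescale each factor of $d$ to $(t-z)/\sqrt{1+z^2}$, so that $d^2$ is continuous in the poles, also at $\infty$. By uniqueness and compactness, $\xi$ is weakly continuous in the poles. The number of atoms in $I_j$ is lower semicontinuous under weak convergence.
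\end{proof}

For two intervals we can now count the support points whether or not the design is saturated.

\begin{theorem}\label{thm:round}
Consider homoscedastic polynomial regression on two intervals, with $\gamma$ and $x$ given by \eqref{eq:gamma} and \eqref{eq:xpoly}. For every $\epsilon>0$ and all large $m$, the D-optimal design $\xi$ satisfies the following.
\begin{enumerate}
\item[(a)] If $\operatorname{dist}(x_1,\Z)\leq\gamma/2-\epsilon$, then $\xi$ has $m$ support points, and $\nu_j(\xi)$ is the integer nearest to $x_j$.
\item[(b)] If $\operatorname{dist}(x_1,\Z)\geq\gamma/2+\epsilon$, then $\xi$ has $m+1$ support points, and $\nu_j(\xi)=\lceil x_j\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Everything except the last formula follows from Theorem \ref{thm:main}, Example \ref{ex:two} and Lemma \ref{lem:lsc}. For the last formula we deform the model.

The function $\eta_1$ increases strictly along the real arc from $b_2$ through $\infty$ to $a_1$. Fix a point $z^*<a_1$ and an integer $L$ with $L(\eta_1(z^*)-\eta_1(\infty))>2$. Move $L$ poles together along the arc from $\infty$ to $z^*$. When they are at $z$, the first quota is
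\[
\tilde x_1=x_1+L\big(\eta_1(z)-\eta_1(\infty)\big)+O(1/m),
\]
uniformly in $z$. It is continuous in $z$, so it takes an integer value somewhere. The optimal design is saturated there by Theorem \ref{thm:main}(a), applied with $F$ equal to the path of the poles.

By Lemma \ref{lem:lsc} there is a first position at which the optimal design is saturated; call that design $\tilde\xi$. Before this position the two counts are lower semicontinuous and have constant sum $m+1$, so they are constant. Semicontinuity then gives $\nu_1(\xi)\geq\nu_1(\tilde\xi)$. By Theorem \ref{thm:main}(b), for large $m$,
\[
\nu_1(\tilde\xi)\geq\tilde x_1-\frac\gamma2-\frac\epsilon2\geq x_1-\frac\gamma2-\frac\epsilon2-O(1/m)>\lfloor x_1\rfloor .
\]
Hence $\nu_1(\xi)\geq\lceil x_1\rceil$. Moving the poles in the opposite direction gives $\nu_2(\xi)\geq\lceil x_2\rceil$. Both are equalities, since $\lceil x_1\rceil+\lceil x_2\rceil=m+1$.
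\end{proof}

For any number of intervals, a topological argument shows that Papp's bound is attained, together with every smaller size.

\begin{theorem}\label{thm:all}
Fix $\I$. For all large $m$ and every $r\in\{0,\dots,k-1\}$ there is a polynomial $d$ of degree at most $m-1$, with real zeros outside $\I$, for which the D-optimal design of the homoscedastic model \eqref{eq:model} is unique and has exactly $m+r$ support points.
\end{theorem}

\begin{proof}
For $w=(w_1,\dots,w_{k-1})$ with $w_l\in(b_l,a_{l+1})$, let
\[
\Theta_j(w)=\frac1{k-1}\sum_l\eta_j(w_l),\qquad j=1,\dots,k-1 .
\]
The Jacobian of $\Theta$ is nonsingular. Indeed, if $\sum_{j<k}\lambda_j\eta_j'$ vanishes at every $w_l$, then $\sum_j\lambda_jp_j$ has more zeros than its degree allows and is zero. So $\sum_{j<k}\lambda_j\eta_j$ is constant, and its values on $\I$ show that $\lambda=0$. Fix a small closed cube $Z$ on which $\Theta$ is injective.

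For $w\in Z$ take $d(t)=\prod_l(t-w_l)^{\lfloor(m-1)/(k-1)\rfloor}$, and let $\nu(w)$ be the count vector of the optimal design. The optimal determinant is at least $m^{-m}\max\Delta$. By \eqref{eq:CB}, the support therefore contains an $m$-point set $T$ with $\Delta(T)\geq m^{-m}\max\Delta$, and it has at most $k-1$ other points. Lemma \ref{lem:limit} in the Appendix, applied along convergent sequences in $Z$, shows that $\nu_j(w)/m\to\Theta_j(w)$ uniformly on $Z$. Thus the largest diameter of the sets $A_\nu=\{w\in Z:\nu(w)=\nu\}$ tends to zero.

Let $B_\nu$ be the union of the sets $A_{\nu'}$ for which $\nu'\neq\nu$ has the same sum as $\nu$. By lower semicontinuity, $A_\nu$ does not meet the closure of $B_\nu$. Each nonempty $A_\nu$ is therefore contained in the relatively open set
\[
O_\nu=\big\{w\in Z:\operatorname{dist}(w,A_\nu)<\min\big(1/m,\operatorname{dist}(w,B_\nu)\big)\big\}.
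\]
These sets cover $Z$, and two of them are disjoint if their indices have the same sum. For large $m$ none of them meets two opposite faces of $Z$.

Lebesgue's covering theorem \cite[Chapter IV]{HW} states that a finite open cover of an $n$-dimensional cube with this last property has $n+1$ members with a common point. So $k$ of the sets $O_\nu$ have a common point, and their indices have $k$ different sums. By Lemma \ref{lem:lsc} these sums are $m,\dots,m+k-1$.
\end{proof}

\section{Discussion}

On a disconnected design space, saturation depends on the fractional parts of the quota vector. The weight function and the poles enter only through this vector, while the design space alone determines how close to the lattice it has to be. This is why the frequency of saturated designs is the same for all weight functions.

Several questions remain open. Our proof uses compactness and gives no value of $m_0$, and it does not decide the cases in which $\nu-x$ approaches the boundary of $\Sat$. For a given model, the method of \cite{Papp} still finds the design numerically. For $k\geq3$ we have shown that every size from $m+1$ to $m+k-1$ occurs for some rational model, but we have not determined how often each occurs in polynomial regression. Design spaces with isolated points, and criteria other than D-optimality, also require further work.

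\begin{thebibliography}{99}
\bibitem{BBLW} T. Bloom, L. Bos, N. Levenberg, and S. Waldron, \emph{On the convergence of optimal measures}, Constr. Approx. \textbf{32} (2010), 159--179.
\bibitem{Bos} L. Bos, \emph{On Fekete points for a real simplex}, arXiv:2205.06498.
\bibitem{dlG} A. de la Garza, \emph{Spacing of information in polynomial regression}, Ann. Math. Statist. \textbf{25} (1954), 123--130.
\bibitem{DM} H. Dette and V. B. Melas, \emph{A note on the de la Garza phenomenon for locally optimal designs}, Ann. Statist. \textbf{39} (2011), 1266--1281.
\bibitem{DT} H. Dette and M. Trampisch, \emph{A general approach to D-optimal designs for weighted univariate polynomial regression models}, J. Korean Statist. Soc. \textbf{39} (2010), 1--26.
\bibitem{Fejer} L. Fej\'er, \emph{Bestimmung derjenigen Abszissen eines Intervalles, f\"ur welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein m\"oglichst kleines Maximum besitzt}, Ann. Scuola Norm. Sup. Pisa (2) \textbf{1} (1932), 263--276.
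\bibitem{Guest} P. G. Guest, \emph{The spacing of observations in polynomial regression}, Ann. Math. Statist. \textbf{29} (1958), 294--299.
\bibitem{HL} D. Henrion and J. B. Lasserre, \emph{Approximate D-optimal design and equilibrium measure}, arXiv:2409.04058.
\bibitem{Hoel} P. G. Hoel, \emph{Efficiency problems in polynomial estimation}, Ann. Math. Statist. \textbf{29} (1958), 1134--1145.
\bibitem{HW} W. Hurewicz and H. Wallman, \emph{Dimension theory}, Princeton University Press, 1941.
\bibitem{IS} L. A. Imhof and W. J. Studden, \emph{E-optimal designs for rational models}, Ann. Statist. \textbf{29} (2001), 763--783.
\bibitem{KW} J. Kiefer and J. Wolfowitz, \emph{The equivalence of two extremum problems}, Canad. J. Math. \textbf{12} (1960), 363--366.
\bibitem{MFR} A. Mart\'inez-Finkelshtein and E. A. Rakhmanov, \emph{On asymptotic behavior of Heine--Stieltjes and Van Vleck polynomials}, arXiv:0903.2614.
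\bibitem{Olver} F. W. J. Olver, \emph{Asymptotics and special functions}, Academic Press, 1974.
\bibitem{Papp} D. Papp, \emph{Optimal designs for rational function regression}, J. Amer. Statist. Assoc. \textbf{107} (2012), 400--411; arXiv:1009.1444.
\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic potentials with external fields}, Springer, 1997.
\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., American Mathematical Society, 1975.
\bibitem{Totik} V. Totik, \emph{Polynomial inverse images and polynomial inequalities}, Acta Math. \textbf{187} (2001), 139--160.
\bibitem{WW} E. T. Whittaker and G. N. Watson, \emph{A course of modern analysis}, 4th ed., Cambridge University Press, 1927.
\bibitem{Widom} H. Widom, \emph{Extremal polynomials associated with a system of curves in the complex plane}, Adv. Math. \textbf{3} (1969), 127--232.
\bibitem{Yang} M. Yang, \emph{On the de la Garza phenomenon}, Ann. Statist. \textbf{38} (2010), 2499--2524.
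\end{thebibliography}

\appendix

\section{Extremal sets and their differential equation}\label{app:A}

We consider a sequence of models with fixed $\I$ and $\omega$, poles in $F$, and $m\to\infty$, and mostly omit the index $m$. After passing to a subsequence, $m^{-1}\sum_i\delta_{z_i}$ converges weakly to a probability measure $\tau$ on $F$ that is invariant under complex conjugation. Put
\[
\rho_\tau(t)=\int\rho(z,t)\,d\tau(z),\qquad d\mu=\rho_\tau\,dt,\qquad g_\tau(\zeta)=\int g(\zeta,z)\,d\tau(z).
\]
Since $\rho(z,t)|R(t)|^{1/2}$ is continuous and positive on $F\times\I$,
\begin{equation}\label{eq:conv}
\rho_d/(m\rho_\tau)\to1\ \text{ uniformly on }\I,\qquad x_j/m\to\mu(I_j)>0 .
\end{equation}

Let $\xi_T$ be the uniform design on $T$. For a nonnegative integer vector $\nu$ with sum $m$, call $T$ \emph{$\nu$-extremal} if it maximizes $\Delta$ among the sets with $\nu_j$ points in each $I_j$. The first lemma is the usual energy argument for Fekete points.

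\begin{lemma}\label{lem:limit}
If $\log\Delta(T)\geq\max\log\Delta-o(m^2)$, then $\xi_T\to\mu$ weakly. This hypothesis holds if $T$ is $\nu$-extremal and $\nu_j/m\to\mu(I_j)$ for all $j$.
\end{lemma}

\begin{proof}
The potential $U(t)=\int\log|t-s|\,d\mu(s)$ is continuous. By \eqref{eq:balayage} and \eqref{eq:conv}, $m^{-2}\log\Delta(T)$ equals
\[
\Lambda(T)=\frac1{m^2}\sum_{i\neq l}\log|t_i-t_l|-2\int U\,d\xi_T
\]
up to a term independent of $T$ and an error that tends to zero uniformly.

Write $\En(\lambda)=-\iint\log|s-t|\,d\lambda\,d\lambda$. If $\xi_T\to\lambda$ along a subsequence, then truncating the logarithm from below gives
\[
\limsup\Lambda(T)\leq-\En(\lambda)-2\int U\,d\lambda=\En(\mu)-\En(\lambda-\mu).
\]
Here $\En(\lambda-\mu)\in(0,\infty]$ unless $\lambda=\mu$ \cite[Lemma I.1.8]{ST}.

On the other hand, let $\nu_j/m\to\mu(I_j)$, and draw $\nu_j$ independent points from $\mu$ conditioned on $I_j$, for each $j$. The expectation of $\Lambda$ tends to $\En(\mu)$. So the maximum of $\Lambda$ tends to $\En(\mu)$, both with and without the constraint on the counts. Both claims follow.
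\end{proof}

From now on $T$ is $\nu$-extremal with $\nu_j/m\to\mu(I_j)$. Let $D$ be the set of complex numbers within a small fixed distance of $\I$, chosen so that $D$ has $k$ components and avoids $F$ and the zeros and poles of $\omega$. The function
\[
u(\zeta)=\frac{\sqrt{\omega(\zeta)}}{d(\zeta)}\prod_{i=1}^m(\zeta-t_i)
\]
is analytic near $D$ and real on $\I$. By Lemma \ref{lem:limit} and \eqref{eq:balayage},
\begin{equation}\label{eq:growth}
\frac1m\log|u(\zeta)|-\frac1m\sum_ic(z_i)\to g_\tau(\zeta)
\end{equation}
locally uniformly off $\I$ in a neighborhood of $D$.

\begin{lemma}\label{lem:ode}
The functions $Q_m=Ru''/(m^2u)$ are analytic on $D$, and converge uniformly there to a function $Q$ that equals $\pi^2|R|\rho_\tau^2>0$ on $\I$. For large $m$, the set $T$ contains all $2k$ endpoints.
\end{lemma}

\begin{proof}
Direct differentiation gives $u''(t_i)/u'(t_i)=\partial\log\Delta/\partial t_i$, which vanishes if $t_i$ is inside $\I$. The zeros of $u$ are simple and $R$ vanishes at the endpoints, so $Q_m$ is analytic. Differentiating \eqref{eq:growth}, we find
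\[
\frac{u'(\zeta)}{mu(\zeta)}\to G(\zeta)=2\frac{\partial g_\tau}{\partial\zeta}=\int\frac{d\mu(s)}{\zeta-s}-\int\frac{d\tau(z)}{\zeta-z}
\]
locally uniformly off $\I$. As $u''/u=(u'/u)^2+(u'/u)'$, it follows that $Q_m\to RG^2$ there, and in particular uniformly on $\partial D$. By the maximum principle $Q_m$ converges uniformly on $D$ to an analytic extension $Q$ of $RG^2$.

The function $g_\tau$ vanishes on $\I$. By reflection, $G$ has purely imaginary boundary values inside $\I$. The integral against $\tau$ is real there, so Stieltjes inversion shows that these values are $\mp\pi\mathrm{i}\rho_\tau$. Since $R\leq0$ on $\I$, we obtain $Q=\pi^2|R|\rho_\tau^2$, which is positive also at the endpoints. At an endpoint outside $T$ we would have $Q_m=0$, and this is impossible for large $m$.
\end{proof}

Inside $\I$ we thus have, uniformly,
\begin{equation}\label{eq:ode}
u''+Wu=0,\qquad W=m^2Q_m/|R|,\qquad\sqrt W=(1+o(1))\,\pi\rho_d .
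\end{equation}
At an endpoint $t$ define $\kappa(t)=|u''(t)|/|u'(t)|^3$, and let $\kappa_j=\kappa(a_j)$. The next lemma shows that $\kappa_j$ governs the amplitude of $u$ on all of $I_j$.

\begin{lemma}\label{lem:wkb}
For each $j$ the following hold as $m\to\infty$.
\begin{enumerate}
\item[(i)] $\kappa(b_j)/\kappa_j\to1$.
\item[(ii)] $1/\kappa_j=O(m)\max_\I u^2$.
\item[(iii)] For every continuous function $\varphi$ on $I_j$,
\[
\int_{I_j}\log\big(4\pi\kappa_j\sqrt W\,u^2\big)\,\frac{\varphi\,dt}{|R|^{1/2}}\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $I_j=[a,b]$ and work on its left half. Let $s=m\chi=\int_a^t\sqrt W$. By Lemma \ref{lem:ode}, $\chi^2$ is an analytic function of $t$ on this closed half. Its first derivative is bounded away from zero and its derivatives of each order are bounded, uniformly in $m$. Hence $dt/d\chi=\chi\beta(\chi)^{-2}$, where $\beta$ is even and positive, and $1/\beta$ and $\beta''$ are uniformly bounded.

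Put $V(s)=\pm(\pi\kappa_j)^{1/2}W^{1/4}u$, with the sign of $u'(a)$. The Liouville transformation turns \eqref{eq:ode} into
\begin{equation}\label{eq:bessel}
V''+\Big(1-\frac3{4s^2}\Big)V=\delta(s)V,\qquad
\delta=\frac1{m^2}\Big(\frac{\beta''}\beta-\frac{\beta'}{\chi\beta}\Big)=O(m^{-2}),
\end{equation}
on an $s$-interval whose length is of order $m$. For $\delta=0$ this equation has the solutions $\mathcal J(s)=\sqrt{\pi s/2}\,J_1(s)$ and $\mathcal Y(s)=\sqrt{\pi s/2}\,Y_1(s)$, with Wronskian $1$.

Let $A=\lim_{t\to a}(t-a)W(t)>0$. Then $u''(a)=-Au'(a)$, so $\kappa_j=A/u'(a)^2$, and $s\sim2\sqrt{A(t-a)}$ as $t\to a$. It follows that $V(s)\sim\sqrt{\pi/8}\,s^{3/2}\sim\mathcal J(s)$ as $s\to0$. Variation of constants now gives
\[
V(s)=\mathcal J(s)+\int_0^s\big(\mathcal Y(s)\mathcal J(r)-\mathcal J(s)\mathcal Y(r)\big)\delta(r)V(r)\,dr .
\]
With $B(s)=\min(1,s^{3/2})$, the functions $\mathcal J/B$ and $\mathcal YB$ are bounded. So the kernel multiplied by $B(r)/B(s)$ is bounded for $r\leq s$. Since $\int|\delta|=O(1/m)$, Gronwall's inequality gives the first of the estimates
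\begin{equation}\label{eq:V}
V=\mathcal J+O(B/m),\qquad V'=\mathcal J'+O(1/m)\quad(s\geq1),
\end{equation}
for all $s$ in the interval. The second follows, for $s\geq1$, by differentiating the integral equation.

As $s\to\infty$ we have $\mathcal J(s)=\sin(s-\pi/4)+O(1/s)$ and $\mathcal J'(s)=\cos(s-\pi/4)+O(1/s)$. At the midpoint of $I_j$, therefore,
\[
(W^{1/4}u)^2+\Big(\frac d{ds}(W^{1/4}u)\Big)^2=\frac{1+o(1)}{\pi\kappa_j}.
\]
The same argument on the right half gives this formula with $\kappa(b)$ in place of $\kappa_j$, which proves (i). Close to the midpoint, where $\sqrt W=O(m)$, there is a point with $V^2\geq1/2$. This proves (ii).

For (iii), note that $V$ is comparable to $s^{3/2}$ on $[0,1]$. For $s\geq1$, \eqref{eq:bessel} and \eqref{eq:V} show that $V^2+V'^2$ is bounded below and that $V'$ and $V''$ are bounded. So on each interval of a small fixed length either $|V|$ or $|V'|$ stays above a positive constant. The integrals of $(\log V^2)^2$ over unit intervals are thus uniformly bounded, and $\log V(m\chi)^2$ is bounded in $L^2(d\chi)$.

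By \eqref{eq:V}, the difference $\log V(m\chi)^2-\log\sin^2(m\chi-\pi/4)$ tends to zero in measure. Being bounded in $L^2$, it tends to zero in $L^1$. Finally, $\varphi\,dt/|R|^{1/2}=\varphi Q_m^{-1/2}\,d\chi$, and the functions $\varphi Q_m^{-1/2}$ of $\chi$ are uniformly bounded and equicontinuous. The periodic function $\log(4\sin^2s)$ has mean zero, so the integral over the left half tends to zero. The right half is treated in the same way, using (i).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We keep the setting of Appendix \ref{app:A}, with $T$ a $\nu$-extremal set and $\nu_j/m\to\mu(I_j)$, and put $v_j=\frac12\log\kappa_j$. We first relate $v$ to the counts $\nu$, and then to the optimality of $\xi_T$.

By \eqref{eq:sigma}, applied to each zero and each pole,
\[
\int\log\frac{|u|}{\sqrt\omega}\,d\sigma_l=\sum_i\eta_l(t_i)-\sum_i\eta_l(z_i)=\nu_l-\sum_i\eta_l(z_i).
\]
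By \eqref{eq:ode}, the integrand on $I_j$ equals
\[
\tfrac12\log\big(4\pi\kappa_j\sqrt W\,u^2\big)-v_j-\tfrac12\log(\omega\rho_d)-\log(2\pi)+o(1),
\]
with a uniform error. The first term contributes $o(1)$ by Lemma \ref{lem:wkb}(iii), and $\log(2\pi)$ contributes nothing because $\sigma_l(\I)=0$. From \eqref{eq:C} and \eqref{eq:x} we obtain
\begin{equation}\label{eq:counts}
\nu-x=Cv+o(1).
\end{equation}

The functions $L_i(t)=u(t)/\big(u'(t_i)(t-t_i)\big)$ form the Lagrange basis at $T$ of the span of $\sqrt\omega f_1,\dots,\sqrt\omega f_m$. For $\xi_T$, the left-hand side of \eqref{eq:KW} is therefore $m\sum_iL_i^2$. The principal part of $1/u^2$ at $t_i$ is
\[
\frac1{u'(t_i)^2(t-t_i)^2}-\frac{u''(t_i)}{u'(t_i)^3(t-t_i)} .
\]
The second term vanishes if $t_i$ is inside $\I$. By \eqref{eq:ode}, $u''/u'$ is negative at each $a_j$ and positive at each $b_j$. The residue theorem gives $1-\sum_iL_i^2=u^2h$, where
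\begin{equation}\label{eq:certificate}
h(t)=\sum_j\Big(\frac{\kappa(a_j)}{t-a_j}+\frac{\kappa(b_j)}{b_j-t}\Big)+\frac1{2\pi\mathrm{i}}\oint_{\partial D}\frac{d\zeta}{u(\zeta)^2(\zeta-t)} .
\end{equation}
Thus $\xi_T$ is D-optimal if and only if $h\geq0$ inside $\I$.

The integral in \eqref{eq:certificate} is negligible. To see this, surround $\I$ by fixed contours so close to it that $g_\tau$ is less than $\frac12\min_{\partial D}g_\tau$ on them. By \eqref{eq:growth} and the maximum principle, $\max_\I|u|/\min_{\partial D}|u|$ is exponentially small in $m$. By Lemma \ref{lem:wkb}(ii), the integral is then $o(\min_j\kappa_j)$, uniformly for $t\in\I$.

Each $|h_l|$ is bounded away from zero on $\I$. With Lemma \ref{lem:wkb}(i) we conclude that, uniformly inside $I_j$,
\begin{equation}\label{eq:sign}
\frac{h(t)}{\kappa_jh_j(t)}=1+o(1)-(1+o(1))\sum_{l\neq j}e^{2(v_l-v_j)}\frac{|h_l(t)|}{h_j(t)} .
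\end{equation}

If the theorem were false, one of its parts would fail for every member of a sequence of models with $m\to\infty$. We may assume that the distributions of the poles converge, as in Appendix \ref{app:A}. It therefore suffices to prove both parts for large $m$ along such a sequence.

For part (a), the hypothesis and \eqref{eq:conv} give $\sum_j\nu_j=m$ and $\nu_j/m\to\mu(I_j)>0$. Let $T$ be $\nu$-extremal. By \eqref{eq:counts}, up to a constant vector we have $v=(1-\epsilon)v'+o(1)$ with $\Psi(v')\leq1$. Adding $o(1)$ to the argument multiplies $\Psi$ by $1+o(1)$, so convexity gives
\[
\Psi(v)\leq1-\epsilon\big(1-\Psi(0)\big)+o(1).
\]
By \eqref{eq:sign}, $h>0$ inside $\I$ for large $m$. The endpoints belong to $T$ by Lemma \ref{lem:ode}, so \eqref{eq:KW} holds for $\xi_T$ with equality only on $T$. Hence $\xi_T$ is D-optimal. Every D-optimal design is supported on $T$, and by \eqref{eq:CB} it equals $\xi_T$.

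For part (b), we have $\xi=\xi_T$ for a maximizer $T$ of $\Delta$. This set is $\nu$-extremal for $\nu=\nu(\xi)$, and $\nu_j/m\to\mu(I_j)$ by Lemma \ref{lem:limit}. Optimality gives $h\geq0$, so $\Psi(v)\leq1+o(1)$ by \eqref{eq:sign}. Since $\Psi$ is convex and $\Psi(0)<1$, we have $\Psi\big(v/(1+\epsilon/2)\big)\leq1$ for large $m$, that is, $Cv\in(1+\epsilon/2)\Sat$. As $\Sat$ is convex and contains a neighborhood of $0$ in $H$, \eqref{eq:counts} gives $\nu-x\in(1+\epsilon)\Sat$ for large $m$. \qed

\end{document}
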